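# Critical Mass in the Networked Disclosure Game: Near-Linear Hardness of Approximation for Small Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the networked disclosure game, a platform promotes at most $B$ links among $n$ users, and a user discloses only if enough of her neighbors do. We ask whether a platform that knows a very small budget suffices can find any working design, even a far more expensive one. We give two conditional negative answers.

First, suppose that Clique has no randomized fixed-parameter algorithm. Then, for every fixed $\varepsilon>0$, no algorithm running in time $f(B)n^{O(1)}$ can find $n^{1-\varepsilon}$ links under which anybody discloses, even when $B$ links achieve positive welfare.

Second, suppose that NP is not contained in randomized subexponential time. Consider identical users who each need $d\ge3$ disclosing neighbors, in networks of maximum degree $d+1$. No polynomial-time algorithm distinguishes networks where $2^{O((\log\log n)^2)}$ links achieve positive welfare from networks where nobody discloses unless almost every link is promoted. Hence the smallest subgraph of minimum degree $d$ cannot be approximated within $n/2^{O((\log\log n)^2)}$, while a ratio of $O(n/\log n)$ is achievable.

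Both results come from a construction in which an equilibrium selects the hash functions that test its own consistency.

## 1 INTRODUCTION

Self-disclosure in an online community depends on reciprocity. People accept a privacy cost when enough of the people they see do the same. Jia et al. [2023] model this as the *networked disclosure game* and ask how a platform should spend a budget of promoted links to maximize social welfare. They prove that the problem is NP-hard, give an integer program for small networks, and propose heuristics for large ones.

This leaves open what a scalable method can guarantee. Silence is always an equilibrium, so the platform must first find a *critical mass*: a group whose members keep one another disclosing. The natural case is a small support group inside a very large network. Here one might hope to succeed by overspending, for example by using $2^B$ or $\sqrt n$ links when $B$ would suffice. Hardness results whose instances have a large optimum do not exclude this.

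This work excludes it under standard complexity assumptions. Unless Clique has a randomized fixed-parameter algorithm, even $n^{1-\varepsilon}$ links are not enough, however the running time depends on $B$ (Theorem 3.2). A simple fixed-parameter algorithm finds a self-sustaining group of at most $n^{1-1/(2B)}+2B$ users (Theorem 5.1). Thus a saving in the exponent is possible, but it must vanish as $B$ grows.

We then turn to identical users in bounded-degree networks, where the critical mass is the graph parameter known as the $d$-girth. Let $d\ge 3$, and assume that NP has no randomized subexponential algorithms. We show that a critical mass of size $2^{O((\log\log n)^2)}$ cannot be efficiently distinguished from one of size $(1-o(1))n$ (Theorem 3.3). This determines the best polynomial-time approximation ratio for the $d$-girth up to a factor quasi-polynomial in $\log n$.

The main obstacle is that every check in a reduction consists of users, and their links count against the budget. A known way to exclude all false solutions of size below $K$ is to test a solution with every function in a perfect hash family. Such a family needs about $K/2$ members or more, since one colliding pair defeats one function. The intended solution would therefore also be large.

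We overcome this by using the cyclic nature of equilibria. Certain users each carry an independent hash function, and a function is tested only if its owner discloses. The intended equilibrium has few owners and pays for few tests. A false equilibrium must contain a collision for each of its owners, and these collisions bring in further owners. We prove that this process cannot close up at a small size.

## 2 RELATED WORK

**Network design for games.** Kempe et al. [2020] study edge modifications that induce desired equilibria in networked public goods games. Jia et al. [2023] introduce the problem studied here. They show that a pruning procedure, MaxInvest, finds the best equilibrium of a fixed network. They also show that optimal welfare is supermodular when one disclosing neighbor satisfies any user. Their NP-hardness proof is a reduction from Subset Sum.

**Small subgraphs of given minimum degree.** The $d$-girth is the least number of vertices in a subgraph of minimum degree at least $d$ [Erdős et al., 1990]. For $d\ge3$, computing it is W[1]-hard [Amini et al., 2012b], and it has no constant-factor approximation unless P = NP [Amini et al., 2012a]. Peleg et al. [2013] exclude the ratio $2^{\log^{1-\varepsilon}n}$ unless NP has quasi-polynomial algorithms, and they give an $O(n/\log n)$-approximation.

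**Monotone circuits.** The closest technique is that of Marx [2013], who uses perfect hashing to prove parameterized inapproximability for the minimum weight of a satisfying assignment of a monotone circuit. Guruswami et al. [2026] strengthen the factor to $n^{o(1)}$, already at depth four. Lin and Zheng [2026] combine linear hashing with list-recoverable codes for parameterized Set Cover. In these problems only the inputs are charged, so the tests are free. Our construction also yields the factor $n^{1-\varepsilon}$ for circuits of unbounded depth (Corollary 4.6).

**Borrowed ideas.** We take from Marx the idea that one injective hash function forces consistency. Gap amplification by self-composition and by dispersers is standard [Alekhnovich et al., 2001, Umans, 1999]. Lemma 4.7 is a version of the argument of Guruswami et al. [2009], whose linear variant is due to Cheraghchi [2010]. Deriving a challenge from the prover's own message recalls Fiat and Shamir [1986], although our use is information-theoretic. The new ingredients are the self-seeded gadget of Section 4.1 and its composition across scales in Section 4.5.

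## 3 MODEL AND PROBLEM FORMULATION

### 3.1 MODEL

**Networked Disclosure Game.** An instance consists of an undirected graph $(\mathcal V,\mathcal E^{in})$ on $n$ users, weights $w_{j,i}\ge0$, and privacy costs $c_i>0$. A *design* is a set $\mathcal E\subseteq\mathcal E^{in}$ of promoted links. User $i$ chooses $x_i\in\{0,1\}$ and receives

$$U_i(\mathbf x)=x_i\Big(\sum_{j:\{i,j\}\in\mathcal E}w_{j,i}x_j-c_i\Big).$$

Ties are broken toward disclosure. Thus $\mathbf x$ is a pure strategy Nash equilibrium (PSNE) when $x_i=1$ holds exactly for the users who meet the threshold condition $\sum_{j:\{i,j\}\in\mathcal E}w_{j,i}x_j\ge c_i$.

**Content Sharing Design.** The *welfare* of a design is the largest value of $\sum_iU_i(\mathbf x)$ over its PSNEs. The platform maximizes welfare subject to $|\mathcal E|\le B$.

**Definition 3.1.** *A nonempty set $\mathcal S\subseteq\mathcal V$ is self-sustaining if every $i\in\mathcal S$ satisfies*

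$$\sum_{j\in\mathcal S:\{i,j\}\in\mathcal E^{in}}w_{j,i}\ge c_i.$$

*The critical mass $\mu$ is the least size of such a set, or $\infty$ if there is none.*

The disclosers in a nonzero PSNE of any design form a self-sustaining set, and each of them has a promoted link. Hence nobody discloses under a design with fewer than $\mu/2$ links. Conversely, suppose all endpoints of a design meet the threshold condition when they all disclose. Then this profile is a PSNE, because the other users have no promoted links.

An instance is *$\gamma$-homogeneous* if all weights equal some $w>0$ and all costs equal $\gamma w$. Its critical mass is the $d$-girth for $d=\lceil\gamma\rceil$. For $\gamma\le2$ this is easy to compute, since it asks for an edge or a shortest cycle.

### 3.2 MAIN RESULTS

All algorithms may be randomized with bounded error, and logarithms are binary. We use two assumptions.

**Assumption A.** There is no computable $f$ for which the existence of an $r$-clique in an $N$-vertex graph can be decided in time $f(r)N^{O(1)}$.

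**Assumption B.** There is a $\delta\in(0,1)$ for which 3-SAT with at most $s$ variables and $s$ clauses cannot be decided in time $2^{O(s^\delta)}$.

The first is the randomized form of FPT $\ne$ W[1]. The second says that NP is not contained in randomized subexponential time. We do not use the Exponential Time Hypothesis.

**Theorem 3.2.** *(Small budgets) Fix $\varepsilon\in(0,1)$. Under Assumption A, no algorithm running in time $f(B)n^{O(1)}$, with $f$ computable, distinguishes the following cases.*

- *Yes: some design with at most $B$ links has positive welfare.*
- *No: $\mu>2n^{1-\varepsilon}$, so nobody discloses under any design with at most $n^{1-\varepsilon}$ links.*

*This holds even if the weights are symmetric and take only two values.*

**Theorem 3.3.** *(Identical users) Fix a rational $\gamma>2$ and let $d=\lceil\gamma\rceil$. Under Assumption B there is a constant $\kappa$ such that neither of the following pairs of cases can be distinguished in polynomial time on $\gamma$-homogeneous instances of maximum degree $d+1$.*

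*(a) Yes: some design with at most $2^{\kappa(\log\log n)^2}$ links has positive welfare. No: $\mu\ge(1-1/\log n)n$, and every design with a nonzero PSNE has at least $(1-1/\log n)|\mathcal E^{in}|$ links.*

*(b) For any fixed $\varepsilon\in(0,1)$. Yes: some design with at most $(\log n)^{\kappa\log(2/\varepsilon)}$ links has positive welfare. No: $\mu>2n^{1-\varepsilon}$.*

Under Assumption B, part (a) excludes a polynomial-time approximation of the $d$-girth within $n/2^{(\kappa+1)(\log\log n)^2}$, for every fixed $d\ge3$. It also shows that an algorithm allowed to exceed the budget by this factor cannot guarantee any positive fraction of the optimal welfare.

## 4 REDUCTION DESIGN

We first work with an abstract form of mutual dependence.

**Definition 4.1.** *A support system is a finite set of nodes, one of which is the root, together with a list of demands for each node. A demand is a possibly empty set of nodes.*

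- *A solution is a set $X$ of nodes that contains the root and intersects every demand of every node in $X$.*
- *The cost of $X$ is $|X|$ plus the number of demands of its nodes.*
- *The size of the system is the number of nodes plus $\sum_\Delta(1+|\Delta|)$, summed over all demands $\Delta$.*

The reduction has two parts.

**Inner problem.** Build a system with distinguished nodes, called *ports*. It should have a very cheap solution if a given search problem has a witness. Otherwise every solution should contain many ports.

**Outer problem.** Combine such systems so that the number of forced ports is close to the total size.

We solve these in Sections 4.1 and 4.2, convert support systems into networks in Section 4.3, and prove the theorems in Sections 4.4 and 4.5.

### 4.1 INNER PROBLEM: A SELF-SEEDED GADGET

Let $\Sigma$ and $A$ be finite vector spaces over $\mathbb F_2$. All linear maps below are $\mathbb F_2$-linear and are given by matrices.

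A *test* is a linear map $\psi:\Sigma^r\to A$ together with a set of accepted values. A *witness* is a string in $\Sigma^r$ that passes all tests. We are also given linear maps $H_1,\dots,H_D:\Sigma^r\to A$, called *summaries*, where $D\ge1$. Let $\Lambda$ be the list of all tests and summaries, indexed separately.

We identify a prefix in $\Sigma^i$ with its extension by zeros. For $a\in\Sigma$, let $a^{(i)}$ be the string with $a$ in position $i$ and zeros elsewhere.

The elements of $\mathcal T=[r]\times[D]\times A$ are called *tags*. For $T\subseteq\mathcal T$, let $P_0(T)$ consist of the empty prefix, and define

$$P_i^+(T)=P_{i-1}(T)\times\Sigma,\qquad P_i(T)=\{v\in P_i^+(T):(i,y,H_y(v))\in T\text{ for all }y\in[D]\}.$$

The summaries are *$(K,L)$-recoverable* if $|P_i(T)|\le L$ for all $i$ whenever $|T|<K$.

**Lemma 4.2.** *Suppose the summaries are $(K,L)$-recoverable. Let $0<\rho<1$, and let $J,R$ be positive integers such that $R$ exceeds a suitable absolute constant,*

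$$R\ge\max\{r,|\Lambda|,|\Sigma|,|A|,K,L,J\},\qquad\text{and}\qquad\rho^J\le R^{-5}.$$

*In randomized time $R^{O(1)}$ one can build a support system of size at most $R^{17}$ with $K$ ports. The ports have no demands, and the following hold.*

1. *If there is a witness, then there is a solution of cost at most $12Jr^2|\Lambda|^2$.*
2. *If there is no witness, then with probability at least $1-3/R$ every solution contains more than $\rho K$ ports.*

*Proof.* **Construction.** Let $Z$ be an $\mathbb F_2$-space with $R^9\le|Z|<2R^9$. For every tag $\tau$, choose a uniformly random linear map $g_\tau:\Sigma^r\to Z$ and $J$ uniformly random ports. All choices are independent.

The nodes are the root, the ports, the tags, and

$$\mathsf{Name}(\tau,i,z),\qquad \mathsf{Probe}(\tau,i,z,\lambda,\alpha)$$

for $\tau\in\mathcal T$, $i\in[r]$, $z\in Z$, $\lambda\in\Lambda$ and $\alpha\in A$. A probe asserts that the length-$i$ prefix with $g_\tau$-value $z$ has $\lambda$-value $\alpha$. By convention, $\mathsf{Probe}(\tau,0,0,\lambda,0)$ denotes the root. All other level-zero probes do not exist and are omitted from demands.

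The demands are as follows.

- **(D1)** The root has the demand $\mathcal T$.
- **(D2)** A tag $\tau$ has the demand $\{\mathsf{Name}(\tau,r,z):z\in Z\}$. It also has a singleton demand for each of its $J$ ports.
- **(D3)** For each $y\in[D]$, the node $\mathsf{Name}(\tau,i,z)$ has the demand $\{\mathsf{Probe}(\tau,i,z,H_y,\alpha):\alpha\in A\}$.
- **(D4)** For each test $\psi$, the node $\mathsf{Name}(\tau,r,z)$ has the demand $\{\mathsf{Probe}(\tau,r,z,\psi,\alpha):\alpha\text{ accepted by }\psi\}$.
- **(D5)** The node $\mathsf{Probe}(\tau,i,z,\lambda,\alpha)$ has the demand
$$\{\mathsf{Probe}(\tau,i-1,z-g_\tau(a^{(i)}),\lambda,\alpha-\lambda(a^{(i)})):a\in\Sigma\}.$$
- **(D6)** The same node has the demand $\{\mathsf{Name}(\tau,i,z)\}$. If $\lambda=H_y$, it also has the demand $\{(i,y,\alpha)\}$.

The last demand closes the cycle: the checks started by one tag require further tags, which start their own checks.

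There are at most $R^3$ tags, $2R^{13}$ names and $2R^{15}$ probes. Each contributes $O(R^9)$, $O(R^2)$ and $O(R)$ to the size, respectively. The size is therefore $O(R^{16})$, which is at most $R^{17}$.

**Completeness.** Let $v_1,\dots,v_r$ be the prefixes of a witness. Take the root and the $rD$ tags $(i,y,H_y(v_i))$. For each of these tags $\tau$, take its ports and the nodes

$$\mathsf{Name}(\tau,i,g_\tau(v_i)),\qquad\mathsf{Probe}(\tau,i,g_\tau(v_i),\lambda,\lambda(v_i))\qquad(i\in[r],\ \lambda\in\Lambda).$$

Demand (D5) is met by linearity, and (D4) is met because $v_r$ is a witness. The other demands are met by construction. The cost is at most

$$2+rD(2+2J+6r|\Lambda|)\le12Jr^2|\Lambda|^2.$$

**Two likely events.** Call a tag $\tau$ *good for $T$* if $g_\tau$ is injective on $P_i^+(T)$ for each $i\in[r]$. Consider the following events.

- **(E1)** Every $T\subseteq\mathcal T$ with $1\le|T|<K$ contains a tag that is good for $T$.
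- **(E2)** Any $K$ distinct tags together choose more than $\rho K$ distinct ports.

Fix $T$ as in (E1). The sets $P_i^+(T)$ do not depend on the random maps, and each has at most $L|\Sigma|\le R^2$ elements. Two distinct strings collide under $g_\tau$ with probability $1/|Z|$. A given tag therefore fails to be good for $T$ with probability at most $rR^4/|Z|\le R^{-4}$. By independence, all tags of $T$ fail with probability at most $R^{-4|T|}$. There are at most $R^{3j}$ sets $T$ of size $j$, so

$$\Pr[\text{(E1) fails}]\le\sum_{j\ge1}R^{3j}R^{-4j}\le 2/R.$$

For (E2), take a union bound over the sets of $K$ tags and the sets of at most $\rho K$ ports. This gives

$$\Pr[\text{(E2) fails}]\le R^{3K}2^K\rho^{JK}\le(2/R^2)^K\le1/R.$$

**Soundness.** Assume (E1) and (E2), and let $X$ be a solution with at most $\rho K$ ports. We construct a witness.

Put $T=X\cap\mathcal T$. This set is nonempty by (D1), and $|T|<K$ by (D2) and (E2). Fix a tag $\tau\in T$ that is good for $T$. We claim that

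$$\mathsf{Probe}(\tau,i,z,\lambda,\alpha)\in X\ \Longrightarrow\ g_\tau(v)=z\text{ and }\lambda(v)=\alpha\text{ for some }v\in P_i(T).\tag{1}$$

For $i=0$, take the empty prefix. Now let $i\ge1$ and assume (1) at level $i-1$.

By (D5), the induction hypothesis and linearity, every level-$i$ probe of $\tau$ in $X$ satisfies the conclusion of (1) with some $v\in P_i^+(T)$. Since $\tau$ is good, $v$ is determined by $z$. In particular, all such probes with the same $z$ refer to the same string $v$.

By (D6), $X$ contains $\mathsf{Name}(\tau,i,z)$. By (D3), for each $y$ it contains some $\mathsf{Probe}(\tau,i,z,H_y,\alpha_y)$. The previous paragraph gives $\alpha_y=H_y(v)$, and (D6) then gives $(i,y,H_y(v))\in T$. Hence $v\in P_i(T)$, which proves (1).

Finally, $\tau\in X$, so by (D2) some $\mathsf{Name}(\tau,r,z)$ lies in $X$. By (D4) and (1), each test is passed by a string in $P_r(T)$ with $g_\tau$-value $z$. By injectivity these strings are all equal, so this string is a witness. □

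### 4.2 OUTER PROBLEM: COMPOSING GADGETS

Let $\Gamma_1,\dots,\Gamma_t$ be systems as in Lemma 4.2, where $\Gamma_j$ has size $S_j$ and $K_j$ ports. Their *composition* starts with one copy of $\Gamma_1$. For $j=1,\dots,t-1$, each port of each copy of $\Gamma_j$ is identified with the root of a fresh copy of $\Gamma_{j+1}$. The $M=\prod_jK_j$ ports at the last level are the *leaves*.

**Lemma 4.3.** *The composition has size at most $\sum_jS_j\prod_{i<j}K_i$, and the following hold.*

1. *If every $\Gamma_j$ has a solution of cost at most $k$, where $k\ge2$, then the composition has a solution of cost at most $2k^t$.*
2. *If every solution of every $\Gamma_j$ contains at least $\rho K_j$ ports, then every solution of the composition contains at least $\rho^tM$ leaves.*

*Proof.* Level $j$ has $\prod_{i<j}K_i$ copies, which gives the size bound.

For (1), use the cheap solution in the first copy and recursively below each selected port. The total cost is at most $k+k^2+\dots+k^t\le2k^t$.

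For (2), a solution of the composition restricts to a solution of each copy whose root it contains. By induction, it contains at least $\prod_{i\le j}\rho K_i$ ports at level $j$. □

### 4.3 FROM SUPPORT SYSTEMS TO NETWORKS

Consider a support system of size $S\ge2$. Give every node, including the root, the extra demand $\{\text{root}\}$. This preserves the solutions and at most triples the size. The nodes of a solution of original cost $k$ now have exactly $k$ demands in total.

Form the *dependency digraph*. Its AND vertices are the nodes, and its OR vertices are the demands. There is an arc from each node to each of its demands, and from each demand to each of its elements.

A vertex set is *closed* if it contains all out-neighbors of each of its AND vertices and at least one out-neighbor of each of its OR vertices. A nonempty closed set contains a node, and hence the root. Its nodes therefore form a solution.

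**Lemma 4.4.** *In polynomial time one can build an instance with symmetric two-valued weights and at most $6S$ users, including one for each node, such that:*

1. *a solution of cost $k$ yields a design with at most $4k$ links and positive welfare;*
2. *every self-sustaining set contains a solution.*

*Proof.* Create a user for every vertex and every arc of the dependency digraph. The number $n$ of users is at most $6S$.

Join each arc to its tail with weight $1$ and to its head with weight $1/n$. An arc has privacy cost $1+1/n$. An OR vertex has cost $1$, and an AND vertex has cost equal to its out-degree. Dividing all numbers by $2n$ gives the normalization of Jia et al. [2023] without changing the equilibria.

An arc in a self-sustaining set needs both of its ends. A vertex receives less than $1$ from all its incoming arcs together, and its cost is an integer. Its cost must therefore be covered by outgoing arcs alone. Thus the vertices in a self-sustaining set form a nonempty closed set, which proves (2).

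For (1), consider each of the $k$ demands of the solution. Select the arc entering it and one arc from it into the solution. Promote both links of every selected arc. All endpoints meet the threshold condition. The root meets it strictly, because it has a selected incoming arc. □

**Lemma 4.5.** *Fix a rational $\gamma>2$ and let $d=\lceil\gamma\rceil$. Suppose some nodes are designated as leaves, and let $\ell\ge4d$. In time polynomial in $S$ and $\ell$ one can build a $\gamma$-homogeneous instance of maximum degree $d+1$. It has a separate block of $(d-1)\ell$ users of degree $d$ for each leaf, and $O(S)$ other users. Moreover:*

1. *a solution of cost $k$ yields a design with $O(k(\ell+\log S))$ links and positive welfare;*
2. *every self-sustaining set contains the blocks of all leaves of some solution.*

*The implied constants depend only on $d$.*

*Proof.* **Reducing degrees.** Modify the dependency digraph in three steps.

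- At each vertex of out-degree above two, replace the outgoing arcs by a balanced binary tree whose new vertices have the same type.
- Subdivide each arc leaving an OR vertex by a new AND vertex, called a *selector* of that OR vertex.
- At each vertex of in-degree above two, replace the incoming arcs by a balanced binary tree of new AND vertices directed toward it.

The result has $O(S)$ vertices, and all in-degrees and out-degrees are at most two. The new vertices span no directed cycle, and each has an outgoing arc. Hence every nonempty closed set restricts to a nonempty closed set of the old digraph.

Conversely, a solution of cost $k$ extends to a closed set of size $O(k\log S)$. Take the outgoing trees of its nodes and, for each of their demands, one path from that demand to a node of the solution. This closed set contains a selector only together with its OR vertex.

**Blocks and hubs.** Give each vertex $v$ a *block*, the Cartesian product of a cycle of length $\ell_v$ with a clique on $d-1$ vertices. Here $\ell_v=\ell$ for leaves and $\ell_v=4d$ otherwise. A block is $d$-regular. We call its $\ell_v$ copies of the clique *layers*.

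We add further users, called *hubs*, in pairs. To *plug* a pair into a block, delete one edge in a previously unused layer and join the two hubs to its two ends, one hub to each end. We create two kinds of pairs.

- For each arc $u\to v$ leaving an AND vertex, plug a pair once into the block of $u$ and $d$ times into the block of $v$.
- For each OR vertex $u$, plug a pair $d-1$ times into the block of $u$ and once into the block of each of its selectors.

At most $3d$ layers of a block are used. One layer is therefore intact, and the block remains connected. Every block user has degree exactly $d$, and every hub has degree at most $d+1$. Set all weights to $1/(d+1)$ and all costs to $\gamma/(d+1)$.

**Proof of (2).** Each member of a self-sustaining set has at least $d$ neighbors in the set. If the set contains a block user, it thus contains the whole block and all hubs plugged into it. It contains some block, since hubs are adjacent only to block users.

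If it contains the block of an AND vertex $u$, the hubs of each arc $u\to v$ force the block of $v$. If it contains the block of an OR vertex, the hubs of that vertex force the block of a selector. The vertices whose blocks are present therefore form a nonempty closed set.

**Proof of (1).** Take the closed set constructed above, its blocks, and all hubs plugged into them. Promote all links among these users.

Every selected block user has degree $d$. For a selected hub of an arc $u\to v$, the block of $v$ is present. The hub therefore has degree at least $d$, and it has degree $d+1$ if the block of $u$ is also present. For a selected hub of an OR vertex, the blocks of that vertex and of a selector are present, so the hub has degree at least $d$.

All selected users thus meet the threshold condition. The hubs of an arc leaving the root meet it strictly. The solution has at most $k$ leaves, so the number of links is $O(k(\ell+\log S))$. □

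### 4.4 SMALL BUDGETS

*Proof of Theorem 3.2.* Take an instance of $r$-Clique with $N$ vertices and $r\ge2$. Set

$$J=\lceil40r/\varepsilon\rceil,\qquad t=\lceil136r/\varepsilon\rceil.$$

Let $K$ be the least power of two that satisfies $K^r\ge N$ and exceeds both $6t$ and a sufficiently large absolute constant. Identify the vertices with distinct elements of an $\mathbb F_2$-space $\Sigma$ of size $K^r$, and let $A=\Sigma^2$.

For $i<j$, one test maps $x\in\Sigma^r$ to $(x_i,x_j)$ and accepts the edges of the graph. The witnesses are exactly the ordered $r$-cliques.

The summaries are $H_y(x)=(x_y,0)$ for $y\in[r]$. If $|T|<K$, each coordinate of a string in $P_i(T)$ has fewer than $K$ possible values. The summaries are therefore $(K,K^r)$-recoverable, and $|\Lambda|\le r^2$.

Apply Lemma 4.2 with $R=K^{2r}$ and $\rho=K^{-\varepsilon/4}$. Its hypotheses hold, since $\rho^J\le K^{-10r}=R^{-5}$. Compose $t$ levels of the resulting system, using the same random choices throughout, and apply Lemma 4.4. The number of users satisfies

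$$n\le6tK^{t-1+34r}\le K^{t(1+\varepsilon/4)}.$$

This bound is $(K^r)^{O(1/\varepsilon)}$. The construction therefore takes time $f_0(r)N^{O(1/\varepsilon)}$ for a computable $f_0$.

If there is an $r$-clique, positive welfare is achievable with

$$B=8(12Jr^6)^t$$

links. This number depends only on $r$ and $\varepsilon$.

If there is no $r$-clique, then with probability at least $1-3/R$ every solution has at least $K^{t(1-\varepsilon/4)}$ leaves. Since $n^{1-\varepsilon}\le K^{t(1-3\varepsilon/4)}$, we obtain

$$\mu\ge K^{t(1-\varepsilon/4)}>2n^{1-\varepsilon}.$$

A distinguishing algorithm running in time $f(B)n^{O(1)}$ would thus contradict Assumption A. □

**Corollary 4.6.** *Fix $\varepsilon\in(0,1)$. Under Assumption A, no fixed-parameter algorithm with parameter $k$ distinguishes monotone circuits on $n$ inputs that accept an assignment of weight at most $k$ from those that accept none of weight at most $n^{1-\varepsilon}$.*

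*Proof.* Use one input for each node of the composed system above. Starting from the selected nodes, repeatedly delete every node with an unmet demand. One round is computed by the monotone rule

$$z_v\leftarrow z_v\wedge\bigwedge_{\Delta\text{ a demand of }v}\ \bigvee_{u\in\Delta}z_u.$$

After $n$ rounds, the root survives exactly when the selected set contains a solution. The circuit has polynomial size, and it has no more inputs than the network above has users. The bounds in the preceding proof therefore apply. □

### 4.5 IDENTICAL USERS

The summaries above give a gadget of size $K^{O(r)}$. To approach linear size, we need an absolute exponent for both small and large $K$. The following code provides it.

**Lemma 4.7.** *Let $h\ge2$ be a power of two, $q=h^3$, and $1\le m\le h$. In time $h^{O(1)}$ one can construct linear maps $H_y:\mathbb F_2^h\to\mathbb F_q^m$, for $y\in\mathbb F_q$, that are $(h^m,h^m)$-recoverable.*

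*Proof.* An irreducible polynomial $\pi\in\mathbb F_2[Y]$ of degree $h$ can be found in time $h^{O(1)}$ [Shoup, 1990]. For $x\in\mathbb F_2^h$, define

$$f(Y)=\sum_{i=1}^hx_iY^{i-1},\qquad f_j=f^{h^j}\bmod\pi,\qquad H_y(x)=(f_0(y),\dots,f_{m-1}(y)).$$

These maps are $\mathbb F_2$-linear because $h$ is a power of two.

Let $|T|<h^m$, and let $T_0\subseteq\mathbb F_q^m$ be the set of values occurring in the tags of $T$. By counting coefficients, there is a nonzero polynomial $\Phi$ over $\mathbb F_q$ in $m$ variables, of degree below $h$ in each, that vanishes on $T_0$.

If $i\ge1$ and $x\in P_i(T)$, then $H_y(x)\in T_0$ for all $y$. The polynomial $\Phi(f_0(Y),\dots,f_{m-1}(Y))$ then has $q$ roots and degree at most $m(h-1)^2<q$. It is therefore zero.

Let $\theta$ be a root of $\pi$ in the algebraic closure of $\mathbb F_q$. Substituting $Y=\theta$ shows that $f(\theta)$ is a root of

$$\Phi(\xi,\xi^h,\dots,\xi^{h^{m-1}}).$$

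This polynomial in $\xi$ has degree below $h^m$. It is nonzero because base-$h$ expansions are unique. The map $x\mapsto f(\theta)$ is injective, so $|P_i(T)|<h^m$. □

*Proof of Theorem 3.3.* Take a 3-CNF formula with at most $s$ variables and $s$ clauses. Let $h$ be the power of two with $s\le h<2s$. We may assume that $h$ is sufficiently large.

**A gadget at every scale.** Let $\Sigma=\mathbb F_2$ and $r=h$. For $1\le m\le h$, use the summaries of Lemma 4.7. Each clause gives a test that reads its variables, embedded linearly in $A=\mathbb F_q^m$. Thus $|\Lambda|\le h^3+h\le h^4$. Apply Lemma 4.2 with

$$K=L=h^m,\qquad R=h^{4m},\qquad\rho=1-h^{-2},\qquad J=h^4.$$

Here $\rho^J\le e^{-h^2}\le h^{-20h}\le R^{-5}$.

We obtain a system $\Gamma(m)$ with $h^m$ ports and size at most $h^{68m}$. If the formula is satisfiable, $\Gamma(m)$ has a solution of cost at most $h^{15}$, whatever the value of $m$. Otherwise, except with probability $3/h^4$, every solution contains more than a $\rho$ fraction of the ports.

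**Composition across scales.** Let $b,p\ge1$ be integers with $b2^p\le h$. Let $m_1\ge\dots\ge m_t$ list each of the values

$$b2^{p-1},\ \dots,\ 2b,\ b$$

exactly $68$ times. Then $t=68p\le h$. Compose $\Gamma(m_1),\dots,\Gamma(m_t)$ and put $W=h^{68b}$. The number of leaves is $M=W^{2^p-1}$.

If $m_j=b2^i$, then the later entries sum to at least $68b(2^i-1)$. Hence

$$68m_j\le68b+\sum_{j'\ge j}m_{j'}.$$

Level $j$ therefore contributes at most $h^{m_1+\dots+m_{j-1}+68m_j}\le MW$ to the size. In other words, the overhead of each gadget is absorbed by the smaller gadgets below it. The total size satisfies $S\le tMW$.

By Lemma 4.3, a satisfiable formula gives a solution of cost at most $2h^{1020p}$. For an unsatisfiable formula, with probability at least $1-3/h^3$, every solution contains at least $\rho^tM\ge(1-1/h)M$ leaves.

**Parameters.** Let $\delta$ be as in Assumption B, and let $m^*$ be the power of two with $h^{\delta/2}\le m^*<2h^{\delta/2}$. In both parts we choose $b2^p=m^*$ and apply Lemma 4.5 with some $\ell\le h^{70}$.

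Then $MW=h^{68m^*}$ and $\sqrt{MW}\le M\le n\le h^3MW$. Consequently,

$$\log n=\Theta(h^{\delta/2}\log h)=o(h),\qquad h\le(\log n)^{2/\delta}.\tag{2}$$

The reduction, followed by any algorithm polynomial in $n$, runs in time $2^{O(s^\delta)}$. For a satisfiable formula, positive welfare is achievable with at most

$$O\big(h^{1020p}(\ell+\log S)\big)\le h^{1100p}\tag{3}$$

links. Put $\kappa=4400/\delta^2$. It remains to check that the reduction produces the stated cases.

**Part (a).** Take $b=1$, $p=\log m^*$ and $\ell=h^{70}$. Since $p\le\log h$, equations (2) and (3) give the Yes bound $2^{\kappa(\log\log n)^2}$.

The leaf blocks contain $(d-1)h^{70}M$ users, and there are only $O(h^{69}M)$ others. In the No case, every self-sustaining set therefore contains leaf blocks covering all but $O(n/h)$ users.

Each user in these blocks has degree exactly $d$, so she discloses only if all her links are promoted. A design with a nonzero PSNE thus omits only $O(n/h)$ links. Since $|\mathcal E^{in}|\ge n$ and $\log n=o(h)$, both No statements follow.

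**Part (b).** Take $p=\lceil\log(2/\varepsilon)\rceil$, $b=m^*/2^p$ and $\ell=4d$. Since $p\le2\log(2/\varepsilon)$, equations (2) and (3) give the Yes bound $(\log n)^{\kappa\log(2/\varepsilon)}$.

Here $t$ is a constant, so $n=O(MW)$. Also $W=(MW)^{2^{-p}}\le(MW)^{\varepsilon/2}$. In the No case, for large $h$,

$$\mu\ge M/2\ge\tfrac12(MW)^{1-\varepsilon/2}>2n^{1-\varepsilon}.\qquad\square$$

## 5 ALGORITHM DESIGN

A standard partition argument nearly attains these lower bounds for arbitrary nonnegative weights. For the $d$-girth, the order of the ratio in part (2) is that of Peleg et al. [2013].

**Theorem 5.1.** *Suppose $\mu<\infty$.*

1. *Given an integer $k\ge\mu$, a self-sustaining set of at most $n^{1-1/k}+k$ users can be found in time $2^{O(k)}n^{O(1)}$.*
2. *A self-sustaining set of at most $\mu\lceil n/\log n\rceil$ users can be found in polynomial time.*

*Proof.* Given a set of users, MaxInvest repeatedly deletes a user who fails the threshold condition within the remaining set. It never deletes a member of a self-sustaining subset. If such a subset exists, it therefore ends with a self-sustaining set.

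Partition the users into $g$ groups of size at most $\lceil n/g\rceil$, allowing empty groups. A smallest self-sustaining set meets at most $\mu$ groups.

For (1), take $g=\lceil kn^{1/k}\rceil$ and run MaxInvest on every union of $k$ groups. There are $\binom gk\le(2e)^kn$ such unions, and each has at most $n^{1-1/k}+k$ users.

For (2), take $g=\lceil\log n\rceil$, try all $2^g\le2n$ unions, and return the smallest nonempty result. □

In the Yes case of Theorem 3.2 we have $\mu\le2B$. By part (1), the No condition of that theorem cannot be strengthened to $\mu>n^{1-1/(2B)}+2B$.

## 6 CONCLUSIONS AND DISCUSSIONS

We have shown that, under standard complexity assumptions, the existence of a very small self-sustaining community gives a platform almost no help in finding one. The best equilibrium of a fixed design is easy to compute. Finding an affordable design with any nontrivial equilibrium is hard, even with a budget close to the size of the network. Worst-case guarantees for content promotion must therefore rest on further assumptions, such as low thresholds or special network structure.

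The results have limitations. The reductions are randomized, and the hard networks are constructed rather than observed. The theorems do not cover the regime in which one or two disclosing neighbors satisfy every user. Theorem 3.2 uses two different weights, and our budgets for identical users grow with $n$.

Two questions remain open. The first is whether the $d$-girth of an unweighted graph, for fixed $d\ge3$, can be approximated within some function of the optimum in fixed-parameter time. The second is where its polynomial-time approximation threshold lies between $n/2^{O((\log\log n)^2)}$ and $O(n/\log n)$.
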